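\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cp}{\preccurlyeq}
\newcommand{\ra}{\rightarrow}
\newcommand{\Ra}{\Rightarrow}
\newcommand{\V}{\mathbf{V}}
\newcommand{\VU}{\mathbf{VU}}
\newcommand{\VA}{\mathbf{VA}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\m}{\mathcal}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Every Local Condition on Lewis's Spheres\\ Has a Finitely Axiomatizable Propositional Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A condition on Lewis's systems of spheres is \emph{local} if it constrains each world only through the shape of its own system and its position in that system. We prove that the propositional counterfactual logic of every local condition, definable or not, is obtained from $\V$ by adding one axiom without nested conditionals. The logic is decidable, and it has a natural deduction system with finitely many rules in which every theorem has a normal derivation. The same holds over the uniform logic $\VU$ for every set of axioms without nested conditionals, and over the absolute logic $\VA$ for every set of axioms. For the consistent logics among these, satisfiability is NP- or PSPACE-complete over $\V$, NP-, PSPACE- or EXPTIME-complete over $\VU$, and NP-complete over $\VA$. The case can be computed from the axiom. The classification also applies to the variable-free sentences of PUC-Logic.
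\end{abstract}

\section{Counterfactuals}

\begin{itemize}
\item If this coin had been tossed, it would have landed heads.
\item If this coin had been tossed, it would not have landed heads.
\end{itemize}

Whether one of these sentences has to be true depends on what we assume about similarity among worlds. If there is a single closest world in which the coin is tossed, one of them is true. If ties are allowed, both may be false. Assumptions of this kind lead to different logics. Lewis \cite{Lewis} charted twenty-six of them, and work on proof systems and complexity has largely followed his list.

Fernandes, Haeusler and Pereira \cite{PUC} proposed PUC-Logic as a common setting for these logics. They sketch additional deduction rules for four of Lewis's conditions, and they hope that the logic will tell us something about similarity itself. They also claim that satisfiability is NP-complete. That claim cannot hold in general unless $\mathrm{NP}=\mathrm{PSPACE}$, because the basic logic $\V$ is PSPACE-hard \cite{FH}. Their work leaves two questions. Which conditions on similarity can be captured by finitely many rules? And for which of them is satisfiability in NP?

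A condition may say that the $i$-th degree of similarity is shared by at most $i$ worlds. It may prescribe an infinite order type, or require the number of degrees to lie in a non-recursive set. These conditions are all \emph{local}: each speaks only about the arrangement of worlds around one world. We answer both questions for all local conditions. Below, a formula is \emph{flat} if it has no nested conditional operators.

\begin{enumerate}
\item The logic of any local condition is $\V$ plus one flat axiom. Over Lewis's uniform logic $\VU$, any set of flat axioms can be replaced by one. Over his absolute logic $\VA$, any set of axioms can be replaced by one flat axiom (Theorem~\ref{basis}).
\item Each of these logics has a natural deduction system with a normal form theorem and the subformula property. The added axiom is expressed by finitely many rules that contain no formulas (Theorem~\ref{normal}).
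\item For each of these logics that is consistent, satisfiability is complete for NP, PSPACE or EXPTIME, according to a criterion that is decidable from the axiom (Theorems~\ref{cV} and~\ref{cU}). For a non-empty local condition it is NP-complete if no world may have two other worlds in its spheres, and PSPACE-complete otherwise.
\item Local conditions can have undecidable logics if the spheres need not be nested, if each world has two systems of spheres, or if uniformity is imposed together with an arbitrary condition (Theorem~\ref{limits}).
\end{enumerate}

The reason for the first result is that formulas see only the finite images of a system of spheres, and finite systems are well-quasi-ordered. So the logic of a local condition is determined by finitely many forbidden finite configurations.

\section{Lewis analysis}

Formulas are built from proposition symbols and $\bot$ by $\neg$, $\wedge$ and the comparative possibility operator $\cp$. The other Boolean connectives are defined as usual, and
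\[
\alpha\prec\beta := \neg(\beta\cp\alpha),\qquad \Diamond\alpha := \alpha\prec\bot,\qquad \Box\alpha:=\neg\Diamond\neg\alpha .
\]
The counterfactual with antecedent $\alpha$ and consequent $\beta$ is $\Diamond\alpha\ra((\alpha\wedge\beta)\prec(\alpha\wedge\neg\beta))$. The \emph{rank} of a formula is its nesting depth of $\cp$. The flat formulas are those of rank at most~$1$. Following \cite{PUC}, we call spheres \emph{neighbourhoods} from now on.

\begin{definition}
A \emph{frame} is a pair $\langle W,\$\rangle$, where $W\neq\emptyset$ and each $\$(w)$ is a set of non-empty subsets of $W$ that is totally ordered by inclusion. A \emph{model} adds a valuation. The formula $\alpha\cp\beta$ holds at $w$ iff every $N\in\$(w)$ that contains a $\beta$-world contains an $\alpha$-world. A frame is \emph{uniform} if $\bigcup\$(w)$ does not depend on $w$, and \emph{absolute} if $\$(w)$ does not depend on $w$.
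\end{definition}

The set $\$(w)$ may be empty. We do not require closure under unions and intersections, which can be imposed as a local condition. On the deontic reading the neighbourhoods rank worlds by goodness, and an absolute frame is a single such ranking.

\begin{definition}
A \emph{logic} is a set of formulas that contains the tautologies and the first two items below, and is closed under modus ponens, substitution and the third item:
\begin{itemize}
\item TRANS: $((p\cp q)\wedge(q\cp r))\ra(p\cp r)$;
\item CONNEX: $(p\cp q)\vee(q\cp p)$;
\item CPR: from $\alpha\ra(\beta_1\vee\dots\vee\beta_n)$ infer $(\beta_1\cp\alpha)\vee\dots\vee(\beta_n\cp\alpha)$, for $n\geq1$.
\end{itemize}
The least logic is $\V$. The least logic that contains $L$ and $\Theta$ is $L+\Theta$. We put
\begin{align*}
\VU&=\V+\{\Diamond p\ra\Box\Diamond p,\ \Box p\ra\Box\Box p\},\\
\VA&=\V+\{(p\cp q)\ra\Box(p\cp q),\ (p\prec q)\ra\Box(p\prec q)\}.
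\end{align*}
A formula $\varphi$ is \emph{$L$-satisfiable} if $\neg\varphi\notin L$.
\end{definition}

Throughout, $\B$ is one of $\V$, $\VU$, $\VA$, and a \emph{$\B$-frame} is, respectively, an arbitrary, a uniform or an absolute frame. The formulas valid in a $\B$-frame form a logic that contains $\B$ \cite{Lewis}.

PUC-Logic separates the two quantifiers hidden in $\cp$. A neighbourhood satisfies $\alpha^{\bullet}$ if some of its worlds satisfy $\alpha$, and $\alpha^{\ast}$ if all do. For a Boolean combination $\psi$ of such expressions, a world satisfies $\psi^{\circledcirc}$ if some of its neighbourhoods satisfy $\psi$, and $\psi^{\circledast}$ if all do. The \emph{PUC sentences} are built in this way, without world or neighbourhood variables. Thus $\alpha\cp\beta$ is $(\beta^\bullet\ra\alpha^\bullet)^{\circledast}$. The converse translation lets us work with $\cp$ alone.

\begin{lemma}\label{puc}
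Every PUC sentence is equivalent in all models to a formula. If repeated subformulas are shared, that formula can be computed in polynomial time.
\end{lemma}

\begin{proof}
The universal labels are the duals of the existential ones. So it suffices to translate $\psi^{\circledcirc}$, where $\psi$ is a Boolean combination of $\alpha_1^\bullet,\dots,\alpha_n^\bullet$ and the $\alpha_i$ are already translated. Put $\alpha_0=\top$ and fix a world $w$. Let $I(N)=\{i: N\text{ meets }\alpha_i\}$ and $I_j=\{i:\alpha_i\cp\alpha_j\text{ holds at }w\}$.

Given $N\in\$(w)$, choose $j\in I(N)$ with $\alpha_j$ greatest in the total preorder $\cp$. Then $\Diamond\alpha_j$ holds and $I(N)=I_j$. Conversely, suppose that $\Diamond\alpha_j$ holds. Choose a neighbourhood that meets $\alpha_j$ and, for each $i\notin I_j$, one that meets $\alpha_j$ and misses $\alpha_i$. The smallest of these, $N$, has $I(N)=I_j$. Hence $\psi^{\circledcirc}$ is equivalent to $\bigvee_{j}(\Diamond\alpha_j\wedge\psi_j)$, where $\psi_j$ results from $\psi$ by putting $\alpha_i\cp\alpha_j$ for each $\alpha_i^\bullet$.
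\end{proof}

All our upper bounds are measured in the number of distinct subformulas. They therefore hold for PUC sentences too.

\section{Proximity patterns}

We first isolate the part of a frame that a local condition can speak about.

\begin{definition}
A \emph{pattern} is a pair $P=\langle\m N,x\rangle$, where $\m N$ is a set of non-empty sets that is totally ordered by inclusion. Its \emph{centre} is $x$, its \emph{field} is $\bigcup\m N$, and its \emph{points} are the centre and the members of the field. The centre need not be in the field. The points other than the centre are its \emph{alternatives}. We write $y\leq z$, and say that $y$ is at least as close as $z$, if every neighbourhood that contains $z$ contains $y$. The strict part of $\leq$ is $<$.
\end{definition}

\begin{definition}
The pattern at a world $w$ of a frame is $\langle\$(w),w\rangle$. A \emph{local condition} is any class $\m K$ of patterns closed under isomorphism. Its \emph{logic} is the set of formulas valid in every frame all of whose patterns belong to $\m K$.
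\end{definition}

Given a valuation on the points of a pattern, a flat formula can be evaluated at the centre. The pattern \emph{validates} the formula if it is true under every valuation. So a frame validates a flat formula iff all its patterns do. For a set $\Theta$ of flat formulas, $D(\Theta)$ is the class of \emph{finite} patterns that validate $\Theta$.

A finite pattern with neighbourhoods $N_1\subsetneq\dots\subsetneq N_r$ has the \emph{shells} $N_1$, $N_2\setminus N_1$, \dots, $N_r\setminus N_{r-1}$.

\begin{definition}
Let $P=\langle\m N,x\rangle$. For a function $f$ on its points, the \emph{image} $f(P)$ is $\langle\{f[N]:N\in\m N\},f(x)\rangle$. Suppose that $P$ is finite, and that $Y$ is a set of points that contains $x$ and meets the first shell, if there is one. Then $P|Y=\langle\{N\cap Y:N\in\m N\},x\rangle$ is a \emph{subpattern} of $P$.
\end{definition}

For a flat formula with $m$ proposition symbols, a valuation is a colouring $\kappa$ of the points with $2^m$ colours. The truth value of the formula depends only on the image $\kappa(P)$.

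\begin{lemma}\label{select}
\begin{enumerate}
\item[(a)] Validity of flat formulas passes to images and to subpatterns.
\item[(b)] Let $P|Y$ be a subpattern and $A$ a set of points. Suppose that $A$ misses the field or that $Y$ contains a closest point of $A$. Then a neighbourhood $N$ meets $A$ iff $N\cap Y$ does.
\item[(c)] If $\theta$ is flat with $m$ proposition symbols, a finite pattern is in $D(\theta)$ iff all its subpatterns with at most $2^m+1$ points are. For fixed $\theta$, this can be tested in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A colouring $\kappa$ of $f(P)$ gives the colouring $\kappa\circ f$ of $P$, with the same image. The subpattern $P|Y$ is the image under the map that fixes $Y$ and sends all other points to one point of $Y$ in the first shell. (b) A neighbourhood that meets $A$ contains every closest point of $A$. (c) Given a colouring that refutes $\theta$, keep the centre and a closest point of each colour used in the field. By (b), this subpattern has the same image. The converse is (a).
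\end{proof}

A quasi-order is a \emph{well-quasi-order} if every infinite sequence has terms $a_i\leq a_j$ with $i<j$. Finite products of well-quasi-orders are well-quasi-orders. Higman's lemma \cite{Higman} states that the finite words over a well-quasi-order form a well-quasi-order, where $a_1\dots a_r\leq b_1\dots b_s$ iff there are $j_1<\dots<j_r$ with $a_i\leq b_{j_i}$ for all $i$. The next lemma adapts Fine's treatment of chains of clusters \cite{Fine71}.

\begin{lemma}\label{wqo}
In every infinite sequence of finite patterns, some term is isomorphic to a subpattern of a later term.
\end{lemma}

\begin{proof}
Record three things about a pattern. The first is which of four cases holds: there is no shell, or there are shells and the centre is in the first one, in a later one, or in none. We compare these by equality. The second is the size of the first shell. The third is the word of the later shells, where a shell of size $n$ is the letter $(n,1)$ if it contains the centre and $(n,0)$ otherwise. Put $(n,i)\leq(n',i')$ iff $n\leq n'$ and $i=i'$.

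By Higman's lemma the records are well-quasi-ordered. Suppose that the record of $Q$ is below that of $P$. From each matched shell of $P$, including the first, keep as many points as the corresponding shell of $Q$ has, always keeping the centre. The result is a subpattern isomorphic to $Q$.
\end{proof}

\begin{definition}
An \emph{obstruction} for $\Theta$ is a finite pattern outside $D(\Theta)$ all of whose proper subpatterns are in $D(\Theta)$.
\end{definition}

A finite pattern is outside $D(\Theta)$ iff it has an obstruction as a subpattern. By Lemma~\ref{wqo}, there are only finitely many obstructions up to isomorphism.

We next describe a finite pattern by a formula, in the manner of the frame formulas of modal logic \cite{Fine74}. Put $e_i=p_i\wedge\bigwedge_{j<i}\neg p_j$ for $i<n$, and $e_n=\bigwedge_{j<n}\neg p_j$. Under any valuation each point satisfies exactly one $e_i$, and every map into $\{1,\dots,n\}$ arises in this way. Let $P$ have points $1,\dots,n$, centre $x$ and field $F$. Define
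\[
\delta_P=e_x\wedge\bigwedge_{y\in F}\Diamond e_y\wedge\bigwedge_{y\notin F}\neg\Diamond e_y\wedge
\bigwedge_{\substack{y,z\in F\\ y\leq z}}(e_y\cp e_z)\wedge\bigwedge_{\substack{y,z\in F\\ y<z}}(e_y\prec e_z).
\]

\begin{lemma}\label{diagram}
Let $P$ be a finite pattern and $Q$ any pattern. Then $\delta_P$ is true in $Q$ under some valuation iff $P$ is an image of $Q$.
\end{lemma}

\begin{proof}
If $P=f(Q)$, make $e_y$ true exactly on $f^{-1}(y)$. Conversely, let $f$ be the map given by a valuation that makes $\delta_P$ true. It sends the centre to $x$. For each neighbourhood $N$ of $Q$, the set $f[N]$ is a non-empty subset of $F$ that is closed downwards under $\leq$. So it is a neighbourhood of $P$.

Now let $M$ be a neighbourhood of $P$, and $z$ a farthest point of $M$. Choose a neighbourhood of $Q$ that meets $e_z$ and, for each $y\in F\setminus M$, one that meets $e_z$ and misses $e_y$. The smallest of these has image $M$.
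\end{proof}

The last lemma of this section is needed for uniform frames, where every world must find a place for the whole common field. It says that a large pattern always has room near its outer edge.

\begin{lemma}\label{pump}
From a flat formula $\theta$ one can compute a number $c\geq1$ with the following property. If the field of $P\in D(\theta)$ has at least $c$ points, then $P$ is a subpattern of some $P'\in D(\theta)$ with exactly one more point $s$, such that fewer than $c$ points of the field are strictly farther than $s$.
\end{lemma}

\begin{proof}
Let $q$ be the number of colours for $\theta$. Let $d$ be the number of pairs $(\gamma,\m C)$, where $\gamma$ is a colour and $\m C$ is a non-empty chain of non-empty sets of colours. Put $\ell=2d+2$ and $c=\ell q+1$. Let $Z_1,\dots,Z_r$ be the shells of $P$. Call a shell \emph{large} if it has at least $q$ alternatives. Any other shell has at most $q$ points.

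Suppose that some $Z_i$ with $i>r-\ell$ is large. Add $s$ to the outermost such shell. Fewer than $c$ points of the field are farther. In any colouring, two alternatives of the enlarged shell have the same colour. Deleting one of them leaves a copy of $P$ with the same image. So $P'\in D(\theta)$.

Otherwise the shells with $i>r-\ell$ have fewer than $c$ points in all, and so $r>\ell$. For $2\leq i\leq r+1$, let $O_i$ be the set of all pairs
\[
\bigl(\gamma,\ \{A\}\cup\{A\cup\kappa[Z_i\cup\dots\cup Z_j]: i\leq j\leq r\}\bigr).
\]
Here $A$ is a non-empty set of colours, and $\kappa$ is a colouring of $Z_i\cup\dots\cup Z_r$ that gives the centre the colour $\gamma$ if the centre lies there. If $Z_i$ does not contain the centre, two facts hold.
\begin{itemize}
\item $O_{i+1}\subseteq O_i$, since all of $Z_i$ can be given one colour from $A$.
\item $O_i=\Gamma_{|Z_i|}(O_{i+1})$. Here $\Gamma_z(O)$ consists of the pairs $(\gamma,\{A\}\cup\m C)$ such that $(\gamma,\m C)\in O$, $A\neq\emptyset$, and the least member of $\m C$ is $A\cup E$ for some $E$ with $1\leq|E|\leq z$.
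\end{itemize}
Among the last $\ell$ shells, some $d+1$ consecutive ones avoid the centre. By the first fact, one of these has $O_i=O_{i+1}$. Insert immediately before $Z_i$ a new shell $Z$ of the same size, and call the result $P''$. By the second fact, the set of pairs for the tail $Z,Z_i,\dots,Z_r$ is
\[
\Gamma_{|Z_i|}(O_i)=\Gamma_{|Z_i|}(O_{i+1})=O_i .
\]
Given a colouring of $P''$, apply this equation with $\gamma$ the colour of the centre and $A$ the set of colours of $Z_1\cup\dots\cup Z_{i-1}$. It yields a colouring of $P$ with the same image. Hence $P''\in D(\theta)$. Let $P'$ be the subpattern that omits all but one point $s$ of $Z$. At most $\ell q$ points of the field are farther than $s$.
\end{proof}

\section{Soundness and Completeness}

We begin with a finite version of Lewis's canonical construction, which works for any set of flat axioms. For a formula $\varphi$, let $\Phi$ be the set of subformulas of $\varphi$ and of $\top$. A \emph{type} is a subset of $\Phi$ that respects the truth tables of $\bot$, $\neg$ and $\wedge$.

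\begin{theorem}\label{complete}
Let $\Theta$ be a set of flat formulas and $L=\B+\Theta$. Then $\varphi$ is $L$-satisfiable iff it holds at some world of a model on a finite $\B$-frame whose patterns are in $D(\Theta)$. The worlds can be taken to be types, each satisfying exactly those members of $\Phi$ that it contains.
\end{theorem}

\begin{proof}
Such a frame validates $L$, which gives one direction. For the other, let $\hat t$ be the conjunction of the members of a type $t$ and the negations of the other members of $\Phi$. For a set $A$ of types, let $\hat A=\bigvee_{t\in A}\hat t$. Given a maximally $L$-consistent set $\Gamma$, put
\[
s\leq_\Gamma t\iff(\hat s\cp\hat t)\in\Gamma,\qquad
U_\Gamma=\{t:\Diamond\hat t\in\Gamma\},\qquad
\m N_\Gamma=\bigl\{\{s:s\leq_\Gamma t\}:t\in U_\Gamma\bigr\}.
\]
By TRANS and CONNEX, $\leq_\Gamma$ is a total preorder and $U_\Gamma$ is closed downwards. So $\m N_\Gamma$ is nested, with union $U_\Gamma$. We claim that
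\begin{equation}\label{star}
(\hat A\cp\hat C)\in\Gamma\iff\text{every member of $\m N_\Gamma$ that meets $C$ meets $A$.}
\end{equation}
Call $\alpha$ and $\beta$ tied if $\alpha\cp\beta$ and $\beta\cp\alpha$ are in $\Gamma$. By CPR, $\beta\cp\alpha$ is in $L$ whenever $\alpha\ra\beta$ is. In particular, $\beta\cp\bot$ is always in $L$. If $a$ is a least member of $A$, then $\hat A\cp\hat a$ is in $L$. CPR also puts $\hat s\cp\hat A$ in $\Gamma$ for some $s\in A$. So $\hat A$ is tied with $\hat a$. It follows that $\hat A$ is tied with $\bot$ iff $A$ misses $U_\Gamma$.

Now both sides of (\ref{star}) hold if $C$ misses $U_\Gamma$. Both fail if $C$ meets $U_\Gamma$ and $A$ does not. In the remaining case, both say that a least member of $A$ is $\leq_\Gamma$ a least member of $C$. This proves the claim.

Choose a maximally $L$-consistent $\Gamma_0\ni\varphi$. Put $t_0=\Gamma_0\cap\Phi$ and $\Gamma_{t_0}=\Gamma_0$. We choose $W$, and a maximally $L$-consistent $\Gamma_t\ni\hat t$ for each other $t\in W$, as follows.
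\begin{itemize}
\item If $\B=\V$, let $W$ consist of the types $t$ with $\hat t$ consistent, and choose the $\Gamma_t$ freely. By CPR, every $U_\Gamma$ is contained in $W$.
\item Otherwise let $W=U_{\Gamma_0}\cup\{t_0\}$, and let $\Gamma_t$ extend $\{\hat t\}\cup\{\alpha:\Box\alpha\in\Gamma_0\}$. This set is consistent because $\Box$ is a normal modality: CPR and TRANS show that $\Diamond$ is monotone and distributes over finite disjunctions. The axioms of $\VU$ give $U_{\Gamma_t}=U_{\Gamma_0}$, and those of $\VA$ give $\m N_{\Gamma_t}=\m N_{\Gamma_0}$.
\end{itemize}
With $\$(t)=\m N_{\Gamma_t}$ we get a finite $\B$-frame. Make $p$ true at $t$ iff $p\in t$. Each $\alpha\in\Phi$ is tautologically equivalent to $\hat A$, for $A$ the set of types that contain $\alpha$. So (\ref{star}) and induction show that $t$ satisfies exactly its own members of $\Phi$.

Finally, take $\theta\in\Theta$ and any valuation $p\mapsto A_p\subseteq W$. Substitute $\hat A_p$ for each $p$. Every Boolean subformula becomes equivalent to some $\hat C$, where $C\cap W$ is its extension under the valuation. By (\ref{star}), $\theta$ is true at $t$ iff this instance belongs to $\Gamma_t$, and it does. So all patterns are in $D(\Theta)$.
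\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{basis}
\begin{enumerate}
\item[(a)] For every set $\Theta$ of flat formulas there is a finite conjunction $\theta$ of its members such that $D(\Theta)=D(\theta)$ and $\B+\Theta=\B+\theta$.
\item[(b)] The logic of every local condition $\m K$ is $\V+\theta$ for a flat $\theta$ such that $D(\theta)$ is the class of finite images of members of $\m K$. Conversely, every $\V+\theta$ with $\theta$ flat is the logic of a local condition.
\item[(c)] Every logic that contains $\VA$ is $\VA+\theta$ for a flat $\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For each of the finitely many obstructions for $\Theta$, choose a member of $\Theta$ that it refutes. Let $\theta$ be their conjunction. By Lemma~\ref{select}(a), $D(\theta)=D(\Theta)$. By Theorem~\ref{complete}, the two logics coincide.

(b) Let $E$ be the class of finite images of members of $\m K$, and put
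\[
\Theta=\{\neg\delta_P: P\text{ finite},\ P\notin E\}.
\]
By Lemma~\ref{diagram}, every member of $\m K$ validates $\Theta$. So $E\subseteq D(\Theta)$, and the logic of $\m K$ contains $\V+\Theta$. Each finite $P$ refutes $\neg\delta_P$, so in fact $E=D(\Theta)$.

Suppose that $\varphi\notin\V+\Theta$. By Theorem~\ref{complete}, $\varphi$ fails at a world $w_0$ of a finite model with patterns in $E$. For each world $w$, write its pattern as $f_w(Q_w)$ with $Q_w\in\m K$. We build a tree together with a map $\pi$ into this model. The root is sent to $w_0$. A node $u$ with $\pi(u)=w$ has one child $uy$ for each alternative $y$ of $Q_w$, and $\pi(uy)=f_w(y)$. Give $u$ the copy of $Q_w$ in which the centre is renamed $u$ and each alternative $y$ is renamed $uy$.

All patterns of this frame are in $\m K$, and $\pi$ maps the pattern at $u$ onto the pattern at $\pi(u)$. Pull the valuation back along $\pi$. By induction, $u$ and $\pi(u)$ satisfy the same formulas, so $\varphi$ fails at the root. Thus the logic of $\m K$ is $\V+\Theta$, and (a) applies.

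For the converse, take the class of all patterns that validate $\theta$ and use Theorem~\ref{complete}.

(c) Let $\chi=\alpha\cp\beta$ be a subformula of $\varphi$ with $\alpha$ and $\beta$ Boolean. In a model on an absolute frame, $\chi$ has the same truth value at all worlds. So $\varphi$ is equivalent there to
\[
(\chi\wedge\varphi[\top/\chi])\vee(\neg\chi\wedge\varphi[\bot/\chi]).
\]
By induction on the number of occurrences of $\cp$, every formula is equivalent on absolute frames to a flat one. By Theorem~\ref{complete}, the equivalence belongs to $\VA$. Hence every extension of $\VA$ has flat axioms, and (a) applies.
\end{proof}

\begin{corollary}
Local conditions have only countably many logics, and there is no infinite strictly increasing chain of them.
\end{corollary}

\begin{proof}
There are countably many flat formulas. Given an increasing chain of logics $\V+\theta_i$, apply Theorem~\ref{basis}(a) to the set of all $\theta_i$.
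\end{proof}

\section{Normalization, Decidability, Complexity}

Fix a flat formula $\theta$ and put $L=\B+\theta$. Every logic covered by Theorem~\ref{basis} has this form. We first turn the obstructions for $\theta$ into deduction rules. By Lemma~\ref{select}(c), they can be computed from $\theta$.

We use world labels $x,y,z$. A \emph{position} $s,t,u$ is a label or one of the constants $0,\infty$. In a finite model, with worlds assigned to the labels, let $r_x(y)$ be the number of the shell of $x$ that contains $y$, and $\infty$ if there is none. Let $r_x(\infty)=\infty$, and let $r_x(0)$ be the least value that $r_x$ takes on any world. The \emph{judgements} are $\bot$ and the following:
\begin{itemize}
\item $x:\alpha$, which says that $\alpha$ holds at $x$;
\item the \emph{relational atoms} $y=z$ and $s\leq_x t$, the second meaning $r_x(s)\leq r_x(t)$;
\item their negations, written $y\neq z$ and $t<_x s$;
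\item $s\trianglelefteq_x\alpha$, which says that $r_x(s)\leq r_x(z)$ for every $\alpha$-world $z$;
\item $s\vartriangleleft_x\alpha$, which says that $r_x(s)<r_x(z)$ for every $\alpha$-world $z$.
\end{itemize}
For a finite pattern $Q$ with centre $x$, regard its points as labels. Then $\mathrm{Diag}(Q)$ is the set of all judgements $y\neq z$, $s\leq_x t$ and $s<_x t$ about these labels, $0$ and $\infty$ that are true in $Q$.

The notation $J_1,\dots,J_k\Ra A_1\mid\dots\mid A_r$ abbreviates a rule in the form of $\vee$-elimination. From the premises $J_1,\dots,J_k$ and a derivation of $\bot$ from each list $A_i$ of hypotheses, it concludes $\bot$ and discharges the $A_i$. When $r=0$ we write $\Ra\bot$. A \emph{fresh} label must differ from $x$ and occur neither in the premises nor in the other open hypotheses of its subderivation.

\begin{definition}
The system $\mathrm{ND}(L)$ has the following rules, where $\rho$ is a relational atom.
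\begin{enumerate}
\item \textbf{Connectives}: $x:\neg\neg\alpha\Ra x:\alpha$; \quad $x:\alpha\wedge\beta\Ra x:\alpha,\ x:\beta$;\\
$x:\neg(\alpha\wedge\beta)\Ra x:\neg\alpha\mid x:\neg\beta$.
\item \textbf{Contradiction}: $x:\bot\Ra\bot$; \quad $x:\alpha,\ x:\neg\alpha\Ra\bot$; \quad $\rho,\neg\rho\Ra\bot$.
\item \textbf{Comparison}, with $y$ fresh:\\
$x:\alpha\cp\beta\ \Ra\ \infty\trianglelefteq_x\beta\ \mid\ y:\alpha,\ y<_x\infty,\ y\trianglelefteq_x\beta$;\\
$x:\neg(\alpha\cp\beta)\ \Ra\ y:\beta,\ y<_x\infty,\ y\vartriangleleft_x\alpha$.
\item \textbf{Bounds}: $s\trianglelefteq_x\alpha,\ z<_x s\Ra z:\neg\alpha$; \quad $s\vartriangleleft_x\alpha,\ z\leq_x s\Ra z:\neg\alpha$.
\item \textbf{Relational cases}: $\Ra\rho\mid\neg\rho$.
\item \textbf{Order}: $\Ra s\leq_x t\mid t\leq_x s$; \quad $s\leq_x t,\ t\leq_x u\Ra s\leq_x u$;\\
$\Ra 0\leq_x s,\ s\leq_x\infty$; \quad $\Ra y\leq_x0$, with $y$ fresh.
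\item \textbf{Equality}: $\Ra y=y$; \quad $y=z,\ J\Ra J'$, where $J'$ is $J$ with some occurrences of $y$ replaced by $z$.
\item \textbf{Uniformity}, only if $\B=\VU$: $y<_x\infty\Ra y<_z\infty$.\\
\textbf{Absoluteness}, only if $\B=\VA$: $s\leq_x t\Ra s\leq_z t$.
\item \textbf{Obstructions}: $\mathrm{Diag}(Q)\Ra\bot$, for each obstruction $Q$ for $\theta$, with any labels in place of its points.
\item \textbf{Classical absurd}: from a derivation of $\bot$, conclude $x:\alpha$ and discharge $x:\neg\alpha$.
\end{enumerate}
A derivation is \emph{normal} if rule 10 occurs at most as its last step.
\end{definition}

Only the rules in item 9 depend on $\theta$, and there are finitely many of them. In a normal derivation every premise $J_i$ is a hypothesis, so the derivation has the shape of a tableau. Inspection of the rules shows that a closed normal derivation of $x:\varphi$ contains only subformulas of $\varphi$ and their negations.

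\begin{theorem}\label{normal}
For $L=\B+\theta$ with $\theta$ flat, the following are equivalent: (i) $\varphi\in L$; (ii) $x:\varphi$ has a closed derivation in $\mathrm{ND}(L)$; (iii) $x:\varphi$ has a closed normal derivation in $\mathrm{ND}(L)$.
\end{theorem}

\begin{proof}
Clearly (iii) implies (ii). For (ii) $\Ra$ (i), by Theorem~\ref{complete} it suffices to check the rules on finite $\B$-frames with patterns in $D(\theta)$. For the first comparison rule, if some neighbourhood meets $\beta$, take an $\alpha$-world $y$ in the smallest such neighbourhood. For the second, take a $\beta$-world $y$ in a neighbourhood that misses $\alpha$. If $\mathrm{Diag}(Q)$ is true under an assignment, then the assigned worlds form a subpattern isomorphic to $Q$; the judgements about $0$ ensure that they meet the first shell, if there is one. This is impossible in $D(\theta)$. The other rules are immediate.

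For (i) $\Ra$ (iii), suppose that $x:\varphi$ has no closed normal derivation. Call a finite set of judgements \emph{open} if $\bot$ cannot be derived from it by rules 1--9. Then $\{x:\neg\varphi\}$ is open. If an open set contains the premises of an instance of these rules, we can add one of the lists $A_i$ and keep the set open, using a new label where a fresh one is required. Go through all instances, each infinitely often, and let $H$ be the union of the sets obtained. Whenever $H$ contains the premises of a rule, it contains one of its lists, with some label in place of the fresh one. In particular, it never contains the premises of a rule with $r=0$.

By rule 7 we may identify the labels that $H$ declares equal. By rules 2, 5 and 6, $H$ decides each relational atom consistently, and each $\leq_z$ is a total preorder on positions, with $0$ least and $\infty$ greatest.

Put $\pi(y)=\{\alpha:(y:\alpha)\in H\}$. Only subformulas of $\varphi$ and their negations occur, so the range $W$ of $\pi$ is finite. For each $w\in W$ choose a label $x_w$ with $\pi(x_w)=w$. Choose a finite set $Y$ of labels that contains, for every $w$:
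\begin{itemize}
\item the label $x_w$, and a label $y$ with $y\leq_{x_w}0$;
\item a witness $y$ from rule 3 for each formula of $w$ for which $H$ has one.
\end{itemize}
Let $P_w$ have centre $x_w$ and the neighbourhoods $\{y\in Y:y\leq_{x_w}z\}$, for $z\in Y$ with $z<_{x_w}\infty$. For every subpattern $Q$ of $P_w$ we have $\mathrm{Diag}(Q)\subseteq H$. By rule 9 no such $Q$ is an obstruction, so $P_w\in D(\theta)$.

Give $w$ the pattern $\pi(P_w)$, which is also in $D(\theta)$. By rule 8 this makes $W$ a $\B$-frame. Make $p$ true at $w$ iff $p\in w$. We show by induction on $\alpha$ that $\alpha$ is true at $w$ if $\alpha\in w$, and false at $w$ if $\neg\alpha\in w$. Rules 1 and 2 give the Boolean cases.

Let $(\alpha\cp\beta)\in w$. Suppose that $z$ lies in a neighbourhood $N$ of $P_w$ and that $\pi(z)$ satisfies $\beta$. By induction, $z:\neg\beta$ is not in $H$. So, by rule 4, $\infty\trianglelefteq_{x_w}\beta$ is not in $H$. Hence there is a witness $y\in Y$ with $y:\alpha$ and $y\trianglelefteq_{x_w}\beta$ in $H$. Rule 4 now gives $y\leq_{x_w}z$. Thus $\pi[N]$ contains the $\alpha$-world $\pi(y)$.

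Let $\neg(\alpha\cp\beta)\in w$, with witness $y\in Y$. The image of $\{z\in Y:z\leq_{x_w}y\}$ contains the $\beta$-world $\pi(y)$. By rule 4 it contains no $\alpha$-world.

So $\varphi$ is false at $\pi(x)$, and $\varphi\notin L$.
\end{proof}

We turn to satisfiability. The logic is fixed, the input is $\varphi$, and $n=|\Phi|$. For every consistent $L$ the problem is NP-hard, since $L$ has a frame and so agrees with classical logic on Boolean formulas.

\begin{theorem}\label{cV}
Let $\theta$ be flat.
\begin{enumerate}
\item[(a)] If $\V+\theta$ is consistent, its satisfiability problem is NP-complete when every pattern in $D(\theta)$ has at most one alternative, and PSPACE-complete otherwise. The case is decidable from $\theta$.
\item[(b)] If $\VA+\theta$ is consistent, its satisfiability problem is NP-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) \emph{Upper bounds.} Let $\Phi_d$ be the set of members of $\Phi$ of rank at most $d$, and define $d$-types as types for $\Phi_d$. Call every $0$-type \emph{good}. For $d>0$, call a $d$-type $t$ good if some $P\in D(\theta)$ with at most $n$ alternatives can be marked as follows. The centre carries $t$, and the alternatives carry good $(d-1)$-types. Each $(\alpha\cp\beta)\in\Phi_d$ belongs to $t$ iff it is true in $P$ when $\alpha$ and $\beta$ are read off the marks.

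The $d$-type of a world in a finite model with patterns in $D(\theta)$ is good, by induction on $d$. Indeed, by Lemma~\ref{select} we may keep just the centre and a closest $\alpha$-world for each $\alpha\in\Phi_{d-1}$ that holds somewhere in the field. The choice for $\top$ meets the first shell.

Conversely, a good type unfolds into a finite tree of marked patterns. Give each node with a $0$-type a one-point pattern from $D(\theta)$. There is one, because $D(\theta)$ is non-empty and closed under images. By induction on formulas, each node with a $d$-type satisfies exactly those members of $\Phi_d$ that the type contains.

So $\varphi$, of rank $d$, is satisfiable iff it belongs to a good $d$-type. A depth-first search tests this in polynomial space. If no pattern has two alternatives, the tree is a path with at most $d+1$ nodes, and the problem is in NP.

\emph{Lower bound.} Suppose that some pattern in $D(\theta)$ has at least two alternatives. It has an image $P$ with exactly two, which also shows that the case is decidable. We use a reduction in the style of Ladner \cite{Ladner}. Given a quantified Boolean formula $Q_1p_1\dots Q_kp_k\,\psi$, take new symbols $l_i$. Put $\langle i\rangle\alpha=\Diamond(l_i\wedge\alpha)$ and $[i]\alpha=\Box(l_i\ra\alpha)$. Let $\tau$ be
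\[
\bigwedge_{i=1}^{k}[1]\dots[i-1]\Bigl(\langle i\rangle p_i\wedge\langle i\rangle\neg p_i\wedge\bigwedge_{j<i}\bigl((p_j\ra[i]p_j)\wedge(\neg p_j\ra[i]\neg p_j)\bigr)\Bigr).
\]
Let $M_i$ be $[i]$ if $Q_i=\forall$, and $\langle i\rangle$ otherwise. Wherever $\tau$ holds, $M_1\dots M_k\psi$ has the truth value of the quantified formula, by induction from the innermost quantifier outwards.

Moreover, $\tau$ is satisfiable. Take the binary tree of partial assignments, with $l_i$ true exactly at depth $i$. Give each inner node a copy of $P$ on itself and its two children, and each leaf a one-point pattern from $D(\theta)$. A node may lie in its own field, but the symbols $l_i$ make this harmless. So $\tau\wedge M_1\dots M_k\psi$ is satisfiable iff the quantified formula is true.

(b) Take a finite absolute model of $\varphi$ with patterns in $D(\theta)$. Keep one $\varphi$-world and a closest $\alpha$-world for each $\alpha\in\Phi$ that holds somewhere in the common field. By Lemma~\ref{select}, the restricted model has its patterns in $D(\theta)$ and preserves the truth values of $\Phi$. It has at most $n+1$ worlds, and it can be checked in polynomial time.
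\end{proof}

A pattern has at least two alternatives iff one of its finite images does. With Theorem~\ref{basis}(b), this gives the following.

\begin{corollary}\label{dich}
The logic of every local condition is decidable. For a non-empty local condition, satisfiability is NP-complete if all its patterns have at most one alternative, and PSPACE-complete otherwise.
\end{corollary}

Under uniformity the number of alternatives is no longer the right measure: with one common neighbourhood, of any size, we only get S5. What matters is how many worlds can be placed in front of an arbitrarily large remainder.

\begin{definition}
A finite pattern has a \emph{$(k,j)$-neighbourhood} if one of its neighbourhoods contains at least $k$ alternatives and omits at least $j$ points of the field. The \emph{foreground} $\mathrm{fg}(\theta)$ is the largest $k\in\{1,2\}$ such that, for every $j$, some member of $D(\theta)$ has a $(k,j)$-neighbourhood. It is $0$ if there is no such $k$.
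\end{definition}

\begin{lemma}\label{fg}
Let $c$ be as in Lemma~\ref{pump} and $k\in\{1,2\}$. Then $\mathrm{fg}(\theta)\geq k$ iff some member of $D(\theta)$ has a $(k,c)$-neighbourhood. Hence $\mathrm{fg}(\theta)$ is computable.
\end{lemma}

\begin{proof}
Let $N$ be a $(k,j)$-neighbourhood of $P\in D(\theta)$ with $j\geq c$, and take $P'$ and $s$ from Lemma~\ref{pump}. The set $N\cup\{s\}$ is not a neighbourhood of $P'$, since then $c$ points would be farther than $s$. So $N$ is a $(k,j+1)$-neighbourhood of $P'$, and we can iterate. The other direction is trivial.

For computability, keep the centre, one point of the first shell, $k$ alternatives in $N$ and $c$ omitted points. This shows that only patterns with at most $c+4$ points need to be examined.
\end{proof}

\begin{theorem}\label{cU}
Let $\theta$ be flat and $\VU+\theta$ consistent. Its satisfiability problem is NP-complete if $\mathrm{fg}(\theta)=0$, PSPACE-complete if $\mathrm{fg}(\theta)=1$, and EXPTIME-complete if $\mathrm{fg}(\theta)=2$.
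\end{theorem}

\begin{proof}
\emph{Upper bounds.} Say that a type $t$ is \emph{realized over} a set $U$ of types if some $P\in D(\theta)$ with centre $t$ and field $U$ has the following property: each $(\alpha\cp\beta)\in\Phi$ belongs to $t$ iff every neighbourhood that has a type containing $\beta$ has a type containing $\alpha$. By Theorem~\ref{complete} and induction on formulas, $\varphi$ is satisfiable iff there are $U$ and $t_0\ni\varphi$ such that every member of $U\cup\{t_0\}$ is realized over $U$.

Realization need not survive an enlargement of $U$, because $\theta$ may leave little room in the outer shells. We deal with this by guessing a small part of $U$. Let $c$ be as in Lemma~\ref{pump}. A \emph{core} is a pair $(R,t_0)$, where $R$ is a set of at most $cn+1$ types and $t_0$ is a type containing $\varphi$. A formula of $\Phi$ is \emph{rare} if it belongs to fewer than $c$ members of $R$. Put
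\[
T=R\cup\{s: s\text{ is a type other than $t_0$ that contains no rare formula}\}.
\]
Let $h=\mathrm{fg}(\theta)$ if this is $0$ or $1$, and $h=n$ otherwise. A \emph{support} for $t\in T\cup\{t_0\}$ is a set $H\subseteq T$ with $|H|\leq h$ such that $t$ is realized over $R\cup H\cup(\{t\}\cap T)$.

\medskip\noindent
\emph{Claim.} $\varphi$ is satisfiable iff, for some core, there is a set $G$ with $R\subseteq G\subseteq T$ that includes a support for every member of $G\cup\{t_0\}$.
\medskip

Suppose that $G$ is given, and let $t\in G\cup\{t_0\}$ have the support $H\subseteq G$. Then $t$ is realized over $R\cup H\cup(\{t\}\cap T)$, which is a subset of $G$. We add the missing types $s$ of $G$ one at a time. Such an $s$ differs from $t$ and is not in $R$, so it contains no rare formula. In particular $\top$ is not rare, and the field has at least $c$ points. Insert $s$ by Lemma~\ref{pump}. Each $\alpha\in s$ belongs to at least $c$ members of $R$, so one of these is at least as close as $s$. By Lemma~\ref{select}(b), no comparison changes. Thus $t$ is realized over $G$, and $\varphi$ is satisfiable.

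Conversely, suppose that $U$ and $t_0$ are given. For each $\alpha\in\Phi$, put into $R$ exactly $c$ types of $U$ that contain $\alpha$, or all of them if there are fewer. Add $t_0$ if it lies in $U$. Then every type of $U$ that contains a rare formula is in $R$, and $R\subseteq U\subseteq T$. Also $t_0\in T$ iff $t_0\in U$. We take $G=U$.

Let $P$ realize $t$ over $U$. By Lemma~\ref{select}, it suffices to find $H\subseteq U$ with $|H|\leq h$ such that $R\cup H\cup\{t\}$ has a closest type containing $\alpha$, for each $\alpha$ that occurs in $U$. This is trivial if $h=n$ or $U=\emptyset$. Otherwise let $N$ be the smallest neighbourhood that omits fewer than $c$ points of $U$. Let $N^-$ be the preceding neighbourhood, or $\emptyset$ if there is none. Put $H=N^-\setminus\{t\}$. By Lemma~\ref{fg}, $|H|\leq h$. There are three cases.
\begin{itemize}
\item If $\alpha$ is rare, all types of $U$ that contain it are in $R$.
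\item If $\alpha$ occurs in $N^-$, its closest types are in $H\cup\{t\}$.
\item Otherwise at least $c$ members of $R$ contain $\alpha$. One of them lies in $N$, and it is a closest one.
\end{itemize}
This proves the claim.

By Lemma~\ref{select}(c), the relation ``$H$ is a support for $t$'' is in NP. If $h=0$, we may take $G=R$, so satisfiability is in NP.

If $h=1$, guess a core. From each member of $R\cup\{t_0\}$, guess step by step a sequence of types, each supported by the singleton of the next. Stop at a type with empty support, or when the sequence has more than $2^n$ terms, in which case some type has been repeated. Such sequences exist iff a set $G$ exists. The procedure uses nondeterministic polynomial space, so the problem is in PSPACE.

In the remaining case, try all $2^{O(n^2)}$ cores. For each one, start with $T$ and repeatedly delete the types that have no support among the remaining ones, as in Pratt's elimination method \cite{Pratt}. Accept if all of $R$ and a support for $t_0$ remain. This takes exponential time.

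\emph{Lower bounds.} Let $k=\mathrm{fg}(\theta)\geq1$. Take a polynomial-space Turing machine all of whose computations halt. Let it be deterministic if $k=1$, and alternating with at most two moves from each configuration if $k=2$. Such machines decide all problems in PSPACE and EXPTIME, respectively \cite{CKS}.

We use the standard encoding of computations \cite{FL}, with symbols for the state, the head position, the tape contents and the instruction last used. For a given input, a Boolean formula $\iota$ describes the initial configuration. A formula $\gamma$ of basic modal logic, of depth one and polynomial size, says the following:
\begin{itemize}
\item the present world encodes a configuration that is not rejecting;
\item each successor names an applicable instruction and encodes its result;
\item a non-halting configuration has a successor, and a universal one has a successor for each applicable instruction.
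\end{itemize}
If some Kripke model has $\gamma$ true everywhere and $\iota$ true somewhere, the input is accepted, by induction on the height of the computation. If the input is accepted, an accepting computation tree is such a model. It is finite, and each node has at most $k$ children.

Take new symbols $a$ and $b$. Obtain $\gamma'$ from $\gamma$ by translating the Kripke diamond, applied to $\chi$, as
\[
\bigl(a\ra((\neg a\wedge\chi)\prec b)\bigr)\wedge\bigl(\neg a\ra((a\wedge\chi)\prec b)\bigr).
\]
This is the diamond of the following relation: $v$ is a successor of $w$ iff they differ on $a$ and $v$ lies in a neighbourhood of $w$ that has no $b$-world. Put
\[
\varphi=\Diamond(\neg b\wedge\iota)\wedge\Box(\neg b\ra\gamma').
\]
If $\varphi$ holds in a uniform model, the $\neg b$-worlds of the common field form a Kripke model as above. So the input is accepted.

Conversely, let $U$ consist of the nodes of an accepting tree and one more world $o$. Make $b$ true only at $o$, and $a$ true exactly at the nodes of even depth. Choose $P\in D(\theta)$ with a $(k,|U|+1)$-neighbourhood $N$, and let $x$ be its centre. For $w\in U$, let $A_w$ be the set of its children, with $A_o=\emptyset$. Choose a map $f_w$ on the points of $P$ that sends
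\begin{itemize}
\item the centre to $w$;
\item the alternatives in $N$ onto $A_w$, or to $w$ if $A_w=\emptyset$;
\item the alternatives outside $N$ onto $U$, with a closest one going to $o$.
\end{itemize}
Give $w$ the pattern $f_w(P)$. These patterns are in $D(\theta)$, and all have the field $U$. For a node $w$ of the tree, $A_w\subseteq f_w[N]\subseteq A_w\cup\{w\}$. Every neighbourhood of $P$ that is not contained in $N\cup\{x\}$ has $o$ in its image. So the successors of $w$ are exactly its children, and $\varphi$ holds.
\end{proof}

\section{Counterfactual logics}

The four conditions for which rules are sketched in \cite{PUC} have very short lists of obstructions. Below, $x$ is the centre and $y\neq x$.
\begin{itemize}
\item Normality, $\$(w)\neq\emptyset$, forbids the pattern without neighbourhoods.
\item Total reflexivity, $w\in\bigcup\$(w)$, also forbids $\langle\{\{y\}\},x\rangle$.
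\item Weak centering, which adds that $w$ lies in all its neighbourhoods, also forbids the pattern $\langle\{\{y\},\{x,y\}\},x\rangle$.
\item Centering, $\{w\}\in\$(w)$, also forbids $\langle\{\{x,y\}\},x\rangle$.
\end{itemize}

Theorem~\ref{basis}(b) identifies the logics of less familiar conditions too. Suppose that there are finitely many shells and that the $i$-th has at most $i$ worlds. The finite images are exactly the finite patterns whose first shell, if any, is a singleton, since inserting singleton shells moves the others outwards. So the logic is
\[
\V+\bigl(\Diamond\top\ra((p\prec\neg p)\vee(\neg p\prec p))\bigr).
\]
Suppose instead that the number of neighbourhoods must lie in a given infinite set of positive integers. Whatever the set is, the logic is that of normality.

All three cases of Theorem~\ref{cU} occur. Consider the finite patterns $\langle\{\{x\},N,F\},x\rangle$, where $x\in N\subseteq F$ and $N$ has at most $k$ alternatives. This class is closed under images, so it is $D(\theta_k)$ for some flat $\theta_k$. For $k=0,1,2$ its foreground is $k$. Thus allowing each world none, one or two runners-up gives NP-, PSPACE- and EXPTIME-completeness.

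We finish by showing that three natural extensions of Theorem~\ref{basis}(b) and Corollary~\ref{dich} fail. In the last two, a local condition is any isomorphism-closed class of the corresponding structures around a world. The third covers frames with one nesting function for counterfactuals and another for obligation.

\begin{theorem}\label{limits}
In each of the following settings, local conditions give continuum many logics, some of them undecidable:
\begin{enumerate}
\item[(a)] uniform frames;
\item[(b)] frames whose neighbourhoods need not be nested, with the language of PUC sentences;
\item[(c)] frames with two nesting functions, with one operator $\cp$ for each.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we define structures of each \emph{order} $n\geq2$, and a computable sequence of formulas $\sigma_n$. For a non-empty set $A$ of orders, let $\m K_A$ be the class of structures whose order is in $A$. We show that $\sigma_n$ is satisfiable under $\m K_A$ iff $n\in A$. The theorem follows by varying $A$.

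(a) A pattern has order $n$ if its field has $n$ points, including the centre, and it has two shells, the outer one a singleton. Put
\[
\sigma_n=\bigwedge_{i\leq n}\Diamond\bigl(\Diamond e_i\wedge(\top\prec e_i)\bigr).
\]
In a uniform $\m K_A$-frame, the $i$-th conjunct forces the common field to have exactly one $e_i$-world. So $\sigma_n$ forces it to have $n$ worlds, and $n\in A$. Conversely, take $W=\{1,\dots,n\}$ and $\$(i)=\{W\setminus\{i\},W\}$, with $e_i$ true at $i$.

(b) The structure of order $n$ has a field of $n$ points, with the centre outside it. Its neighbourhoods are all subsets of the field of size $n-1$. Put
\[
\sigma_n=\Bigl(\bigvee_{i\leq n}\bigl(\neg(e_i^\bullet)\wedge\bigwedge_{j\neq i}e_j^\bullet\bigr)\Bigr)^{\circledast}\wedge\bigwedge_{i\leq n}\bigl(\neg(e_i^\bullet)\bigr)^{\circledcirc}.
\]
This is satisfiable in a tree of structures of order $n$, built as in Theorem~\ref{basis}. If it holds in a structure of order $m$, every $e_i$ occurs in the field. Also, removing any one point removes some $e_i$ altogether. So each $e_i$ holds at exactly one point of the field, and $m=n$.

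(c) The structure of order $n$ has the points $z_1,\dots,z_n,z_n'$ and the centre $z_1$. The \emph{index} of a point is its subscript. The first system orders the points of index $i$ by $\lceil i/2\rceil$, and the second by $\lfloor i/2\rfloor$. Two points are tied in exactly one system iff their indices are consecutive. The only distinct points tied in both are $z_n$ and $z_n'$. Let $\sigma_n$ be the conjunction of the formulas $\delta_P$ for the two systems, written with the same formulas $e_y$. It is satisfiable in a tree of structures of order $n$.

Suppose that $\sigma_n$ holds in a structure of order $m$. By the proof of Lemma~\ref{diagram}, one map $f$ sends both of its systems onto those of order $n$. For each point $y$ of the latter, let $g(y)$ be a preimage of least index. It is a closest preimage in both systems. So $g$ is injective and preserves ties and strict order in both. Since $g(z_1)=z_1$, induction shows that $g(z_i)$ has index $i$. The points $g(z_n)$ and $g(z_n')$ are distinct and tied in both systems, so their index is $m$. Hence $m=n$.
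\end{proof}

\section{Related Works}

From Fernandes, Haeusler and Pereira \cite{PUC} we take the questions, the labelled language and its semantics. We do not use their theorems. Their calculus, as printed, allows $\ra$-introduction in the context $\circledast$. It thereby derives $(p^\bullet\ra q^\bullet)^{\circledast}$ from $p^{\bullet,\circledast}\ra q^{\bullet,\circledast}$. This inference fails for the neighbourhoods $\{u\}\subsetneq\{u,v\}$ when $p$ holds only at $v$ and $q$ holds nowhere. For that reason we have used a different calculus.

Lewis \cite{Lewis} proved completeness and decidability for his list of conditions, and Theorem~\ref{complete} is a routine adaptation of his construction. In \cite{Lewis74} he proved general completeness and decidability results for logics with flat axioms, the latter for finitely many axioms. Forster and Schr\"oder \cite{FS} give every such logic a strongly complete coalgebraic semantics. These results do not say when finitely many axioms suffice. Theorem~\ref{limits} shows that the answer depends on there being a single nested system.

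The closest model for Theorem~\ref{basis} comes from modal logic. Every normal extension of S4.3 has the finite model property \cite{Bull}, is finitely axiomatizable \cite{Fine71} and, if consistent, has an NP-complete satisfiability problem \cite{Spaan}. Apart from the centre, the ordering in Lemma~\ref{wqo} is Fine's ordering of lists of cluster sizes, and our results for $\VA$ are the direct analogue of those theorems. Over $\V$ and $\VU$ each world has its own ordering, and the complexity is no longer constant. Rosella and Weiss \cite{RW} recently studied the lattice of all extensions of $\V$ and found its two Post complete members.

Friedman and Halpern \cite{FH} determined the complexity for the standard conditions. Broadly, they obtain PSPACE without uniformity, EXPTIME with it, and NP with absoluteness. Theorems~\ref{cV} and~\ref{cU} extend the classification, for nested systems, to all flat axioms. The PSPACE algorithm in Theorem~\ref{cV} is an instance of the shallow model method of Schr\"oder and Pattinson \cite{SP}. The stabilization argument in Lemma~\ref{pump} is modelled on arguments about subwords that go back to Simon \cite{Simon}.

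Analytic calculi for particular conditional logics are given by Lellmann and Pattinson \cite{LP}, Negri and Sbardolini \cite{NS}, and Girlando, Negri and Olivetti \cite{GNO}. Our use of labels with a ternary similarity relation follows \cite{NS}, and completeness by saturation is standard. What Theorem~\ref{normal} adds is that finitely many obstruction rules suffice for every local condition.

\section*{Conclusions}

The propositional counterfactual language detects only a finite amount of information about a local condition on similarity, namely a finite list of forbidden patterns. That list determines an axiom, a deduction system with normal derivations, and the complexity of satisfiability.

The passage from an arbitrary condition to its list is not effective, although everything after that step is. The normal form theorem was proved semantically, and we have not given a reduction procedure on derivations. The results concern PUC sentences, and do not cover formulas with world or neighbourhood variables.

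\end{document}
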